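# Exponential Lower Bounds for Long-Distance Clause/Term Resolution on Random Quantified Boolean Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Search procedures for Quantified Boolean Formulas (QBFs) justify their answers by resolution, on clauses if the formula is false and on terms if it is true. In propositional logic, Chvátal and Szemerédi proved that random unsatisfiable formulas of constant density are exponentially hard for resolution. We prove a counterpart for QBFs in which the true formulas are hard as well.

We work in the standard random model of Chen and Interian, with a fixed number of quantifier blocks of linear size, $n$ existential variables, $\alpha n$ clauses of fixed length, and $k\ge3$ existential literals per clause. For the prefix $\forall\exists$ we assume that $\alpha$ exceeds the $k$-SAT threshold, below which a single term proves the formula. For longer prefixes we assume $\alpha>2^k\ln2$. Then, with high probability, every clause or term resolution deduction of the value of the formula has size $2^{\Omega(n)}$. The bound also holds for long-distance resolution and for the stronger calculi LQU$^+$ and IRM-calc, even after the usual one-sided definitional conversion to disjunctive normal form. The proof rests on a decomposition property of short deductions in these calculi.

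## 1. Introduction

A QBF solver with learning records two kinds of constraints. Nogoods are clauses, derived by Q-resolution from the input. Goods are terms, derived by the dual rule from models of the matrix. Giunchiglia, Narizzano, and Tacchella (2006) showed that a run of such a solver yields a deduction of the empty clause or of the empty term, and they found that both kinds of learning pay off on planning and verification benchmarks. Their correspondence turns the question of how far learning can go on a typical formula into a question about the size of deductions.

For false random formulas, the answer follows from the propositional case (Chvátal & Szemerédi, 1988). True formulas have no such analogue, because a satisfiable propositional formula is certified by one assignment. Counting the assignments that the existential player needs is not enough either. Solvers can also work with a definitional disjunctive normal form (DNF) of the matrix (Zhang, 2006), and they can *merge* opposite literals by long-distance resolution (Zhang & Malik, 2002). Together, these devices give linear-length proofs of some formulas that need exponentially many assignments.

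In this paper we show that, for random formulas with at least three existential literals per clause, the deductions remain exponential.

- For the prefix $\forall\exists$ there is a sharp dichotomy at the $k$-SAT threshold. Below it, one good suffices. At every constant density above it, every deduction has size $2^{\Omega(n)}$, whether the formula is true or false.
- For any fixed number of quantifier blocks, the lower bound holds at every constant density above $2^k\ln2$.
- The bound applies to LQU$^+$ (Balabanov, Widl, & Jiang, 2014) and to IRM-calc (Beyersdorff, Chew, & Janota, 2019). Between them, these simulate Q-resolution, QU-resolution, long-distance resolution, and the expansion calculi $\forall$Exp+Res and IR-calc. It applies to the one-sided DNF conversion for both calculi, and also to the two-sided conversion for IRM-calc and long-distance resolution.

To our knowledge, these are the first lower bounds on random true QBFs for calculi with merging. The main step holds for arbitrary QBFs: a short deduction splits the existential variables into small groups which, on a large set of universal assignments, satisfy their own clauses independently of each other. A random formula has no such splitting.

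Section 2 fixes the notation and the random model. Section 3 presents the calculi and extracts decompositions from their deductions. Section 4 proves the lower bounds, and Section 5 discusses related work. The routine probabilistic estimates are in the appendix.

## 2. Quantified Boolean Logic and Random Formulas

For a literal $l$, we write $|l|$ for its variable and $\bar l$ for its complement. Clauses and terms are sets of literals, read disjunctively and conjunctively respectively. Throughout, $\varphi$ is a closed prenex QBF whose matrix $\Phi$ is a list of clauses $C_1,\dots,C_m$ ($m\ge1$), none containing a variable twice. We write $X$ for its existential variables, $Y$ for its universal variables, and $n=|X|$.

The *existential part* of a clause is the set of its existential literals. We say that $\varphi$ is

- *trivially true* if one assignment to $X$ satisfies all the existential parts (Cadoli, Giovanardi, & Schaerf, 1998);
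- *$\theta$-far* if every assignment to $X$ falsifies at least $\theta n$ existential parts.

We use the random model of Chen and Interian (2005). Fix reals $\alpha>0$ and $0<\rho\le1$, and positive integers $d,k_1,\dots,k_d$. A *random QBF* is obtained as follows.

1. The prefix has $d$ alternating blocks, the last one existential. Each block has between $\rho n$ and $n/\rho$ variables.
2. The matrix has $m=\lceil\alpha n\rceil$ independent clauses. Each takes $k_i$ distinct variables uniformly from block $i$, with independent uniform signs.

Let $k$ and $a$ be the numbers of existential and universal literals per clause, and let $K=k+a$. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$. Constants may depend on all the fixed parameters.

## 3. Resolution Calculi and Decompositions

In this section we first define the calculi and the notion of decomposition. We then show that short deductions of the empty term yield decompositions. Nothing here depends on randomness.

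### 3.1 Clause and Term Resolution with Merging

We give the rules for terms. The rules for clauses are dual, with the two quantifiers exchanged. The *size* of a deduction is its number of lines plus its number of literal occurrences.

There are two ways of obtaining initial terms. The first is *model generation*, which introduces any non-contradictory term that meets every clause of $\Phi$. The second is conversion to DNF. Append $\forall z_1\dots\forall z_m$ to the prefix, and take the terms

$$Z=\{z_1,\dots,z_m\},\qquad \{\bar z_j,l\}\quad(1\le j\le m,\ l\in C_j). \tag{1}$$

We call the result $\varphi^D$. It is the one-sided conversion used by Giunchiglia et al. (2006), with one definition per clause. The two-sided conversion $\varphi^T$ also has the terms

$$\{z_j\}\cup\{\bar l: l\in C_j\}\quad(1\le j\le m). \tag{2}$$

Both formulas are equivalent to $\varphi$. A term deduction from either is the same thing as a clause refutation of the corresponding definitional encoding of $\neg\varphi$. We call $z_j$ and $\bar z_j$ *$z$-literals*.

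In the calculus **LQU$^+$**, a term may contain both literals of an existential variable, which is then *merged* in the term. There are two rules.

- *Reduction* deletes one or more existential literals that precede no universal literal of the term in the prefix.
- *Resolution* on a pivot $v$ derives $(T_1\cup T_2)\setminus\{v,\bar v\}$ from $T_1\ni v$ and $T_2\ni\bar v$. The pivot must be merged in neither antecedent. Any other variable with a literal in $T_1$ and the opposite literal in $T_2$ must be existential and to the right of $v$.

*Long-distance resolution* (LD) allows only universal pivots (Zhang & Malik, 2002; Balabanov & Jiang, 2012). Ordinary term resolution also forbids merged variables.

In the calculus **IRM**, a line is a set of universal literals $l^\tau$. The *annotation* $\tau$ is a partial map from the existential variables to the left of $l$ into $\{0,1,*\}$. To *complete* a line with a partial map $\sigma$ is to extend each annotation by the values of $\sigma$ on the variables to the left of its literal where it is undefined. There are four rules.

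- *Axiom.* Take the universal literals of an input term, with empty annotations, and complete them with the assignment that makes its existential literals true.
- *Instantiation.* Complete a line with a $\{0,1\}$-valued map.
- *Merging.* Replace two literals $l^\tau,l^\sigma$ whose annotations have the same domain by $l^\xi$. Here $\xi$ equals $\tau$ where $\tau$ and $\sigma$ agree, and is $*$ on the rest of that domain.
- *Resolution.* From $T_1\cup\{v^{\tau\cup\xi}\}$ and $T_2\cup\{\bar v^{\,\tau\cup\sigma}\}$, derive the union of $T_1$ completed with $\sigma$ and $T_2$ completed with $\xi$. The domains of $\tau,\xi,\sigma$ must be disjoint, and $\tau$ must be $\{0,1\}$-valued.

IRM polynomially simulates LD (Beyersdorff, Chew, & Janota, 2019).

To see what merging gains, consider

$$\forall y_1\dots\forall y_n\exists x_1\dots\exists x_n\ \bigwedge_{i=1}^n (y_i\vee x_i)\wedge(\bar y_i\vee\bar x_i). \tag{3}$$

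Model generation must be applied $2^n$ times. In $\varphi^D$, however, two resolutions replace $z_1,z_2$ in $Z$ by $y_1,\bar x_1$, and two others replace them by $\bar y_1,x_1$. Resolving the results on $y_1$ merges $x_1$. Repeating this for each $i$ and reducing gives the empty term in $O(n)$ steps.

### 3.2 Decompositions

A *decomposition of width $b$* of $\varphi$ consists of

- a consistent set $\nu$ of existential literals;
- pairwise disjoint sets $V_1,\dots,V_s\subseteq X$, each of size at most $b$ and containing no variable of $\nu$; and
- pairwise disjoint sets of clauses $\Phi_1,\dots,\Phi_s\subseteq\Phi$.

The clauses in no $\Phi_i$ are *omitted*. An assignment $w$ to $X\cup Y$ is *covered* if, for each $i$, there is an assignment $g_i$ to $V_i$ such that every clause of $\Phi_i$ contains

1. a literal of $\nu$, or
2. a literal on $V_i$ that is true under $g_i$, or
3. a literal not on $V_i$ that is true under $w$.

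The *value* of the decomposition is the fraction of assignments that are covered.

Intuitively, $\nu$ is the constant part of a strategy, and the group $V_i$ looks after $\Phi_i$ without help from the other groups. The assignment $w$ is the opponent's move. Its existential part is needed only to deal with existential pivots. For example, (3) has a decomposition of width 1 and value 1, with $V_i=\{x_i\}$.

**Lemma 1** *If the empty term has a deduction of size $S$ from $\varphi$ by model generation and LQU$^+$, then $\varphi$ has a decomposition of width 0 and value at least $1/S$ that omits no clause.*

**Proof.** Given $w$, walk from the empty term to a generated term, moving at each step to an antecedent. At a universal pivot, choose the antecedent whose pivot literal is true under $w$. All the universal literals met are true under $w$. Some generated term $T$ is reached by at least a $1/S$ fraction of the assignments. Let $\nu$ be the set of existential literals of $T$, and take $V_1=\emptyset$ and $\Phi_1=\Phi$. □

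### 3.3 Decompositions from Long-Distance Term Resolution

We again associate a walk with each assignment. This time we cut the walk at a few places and group the assignments by the terms found at the cuts.

**Lemma 2** *Suppose that $\varphi^D$ has an LQU$^+$ deduction of the empty term of size $S$, and let $b\ge1$ be an integer. Then $\varphi$ has a decomposition of width $b$ and value at least $(2S)^{-3(n/b+1)}$ that omits at most $n/b$ clauses.*

**Proof.** Write $M(T)$ for the set of variables merged in $T$.

*The walk.* Fix $w$. Call a term *live* if all its literals on $Y$ are true under $w$. Let $T_0$ be the first term of the deduction that is live and has no $z$-literal. It exists, since the empty term has both properties. Reduction applies only to terms without $z$-literals, and it does not change the literals on $Y$. Hence no live term up to and including $T_0$ is obtained by reduction.

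We define a walk $T_0,T_1,\dots$ in which $T_{t+1}$ is an antecedent of the resolvent $T_t$. Whichever antecedent is chosen, its only literal outside $T_t$ is its pivot literal, and $M(T_{t+1})\subseteq M(T_t)$. A *phase* is a maximal run of terms of the walk with the same value of $\lfloor|M(T_t)|/b\rfloor$. Let $F_i$ and $L_i$ be the first and last terms of phase $i$. There are $s\le n/b+1$ phases.

Along the walk we build an assignment $g$ to $X$. A variable $x$ gets its value at the first term $T_t$ in which it is not merged:

- if $T_t$ contains a literal of $x$, then $g$ makes that literal true;
- otherwise, if $T_t$ was reached through a pivot $z_j$ and $x$ occurs in $C_j$, then $g$ makes the literal of $x$ in $C_j$ true;
- otherwise $g(x)=0$.

If $T_t$ is in phase $i$ and is a resolvent on $v$, then $T_{t+1}$ is the antecedent whose pivot literal is

- positive, if $v$ is some $z_j$;
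- true under $g$, if $v\in M(F_i)$;
- true under $w$, in all other cases.

In the second case $v$ does not occur in $T_t$, so $g(v)$ is already defined. Every term of the walk is live and has no negative $z$-literal. By (1), the walk ends at $Z$.

*The decomposition.* The *signature* of $w$ is $(F_1,L_1,\dots,F_s,L_s)$. There are at most $(S^2+1)^{n/b+1}\le(2S)^{3(n/b+1)}$ signatures. Fix a most frequent one.

For $x\in X$, let $h(x)$ be the least $i$ with $x\notin M(F_i)$, or $\infty$ if there is none. Define

- $\nu$ as the set of existential literals $l$ with $h(|l|)<\infty$ and $l\in F_{h(|l|)}$;
- $V_i$ as $M(F_i)\setminus M(L_i)$, with the variables of $\nu$ removed;
- $\Phi_i$ as the set of clauses $C_j$ for which $i$ is the least index with $z_j\in L_i\setminus F_i$.

The set $\nu$ is consistent, and the sets $V_i$ are disjoint and of size less than $b$. Each $z_j$ is absent from $F_1$ and present in $L_s$. So if $C_j$ is omitted, then $z_j$ is the pivot of one of the $s-1\le n/b$ steps between phases.

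Now let $w$ have the chosen signature. A pivot $x\in X$ is decided by $g$ in the steps before $F_{h(x)}$, and by $w$ in the steps after it. Induction along the walk therefore gives two facts.

- (a) Up to and including $F_{h(x)}$, every unmerged occurrence of $x$ is true under $g$. If $h(x)=\infty$, this holds on the whole walk. In particular, $g$ makes all of $\nu$ true.
- (b) From $F_{h(x)}$ on, every occurrence of $x$ belongs to $\nu$ or is true under $w$.

*Covering.* We show that $w$ is covered, with $g_i$ the restriction of $g$ to $V_i$. Let $C_j\in\Phi_i$. Some step from $T_t$ to $T_{t+1}$, with both terms in phase $i$, has pivot $z_j$. Let $T'$ be the other antecedent of that step.

Start a second walk at $T'$. At each step, choose the antecedent whose pivot literal is

- $\bar z_j$, if the pivot is $z_j$;
- positive, if the pivot is another $z$-variable;
- true under $w$, if the pivot is in $Y$;
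- not in $C_j$, if the pivot is in $X$.

The terms of this walk are live and precede $T_0$ in the deduction, so it meets no reduction. They contain neither $z_j$ nor any negative $z$-literal other than $\bar z_j$. Hence the walk ends at a term $\{\bar z_j,l\}$ with $l\in C_j$.

If $l$ is universal, it is true under $w$ and we are done. Otherwise $l$ is never the pivot literal on the second walk. So $l\in T'$, and thus $l\in T_t$. Let $x=|l|$. There are two cases.

1. $x\notin M(F_i)$. Then $x\notin V_i$ and $h(x)\le i$. By (b), $l$ belongs to $\nu$ or is true under $w$.
2. $x\in M(F_i)$. If $x$ is not merged in $T_t$, then $g$ makes $l$ true by (a). Suppose that $x$ is merged in $T_t$. Since $x$ is to the left of $z_j$, the two antecedents cannot contain opposite literals of $x$. From $l\in T'$ we get, in turn, $\bar l\notin T_{t+1}$, $\bar l\in T'$, and $l\notin T_{t+1}$. So $x$ gets its value at $T_{t+1}$, and again $g$ makes $l$ true. In both subcases $x\notin M(L_i)$. Thus either $x\in V_i$, or $x$ is a variable of $\nu$ and $l\in\nu$ by (a).

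Every assignment with the chosen signature is therefore covered. □

### 3.4 Decompositions from Annotated Resolution

In IRM, a variable can be merged in one literal of a line and have a definite value in another. We therefore measure progress by the domains of the annotations.

**Lemma 3** *Suppose that $\varphi^D$ or $\varphi^T$ has an IRM deduction of the empty term of size $S$, and let $b\ge1$ be an integer. Then $\varphi$ has a decomposition of width $b$ and value at least $(2S)^{-3(n/b+1)}$ that omits no clause.*

**Proof.** It is enough to consider $\varphi^T$.

*The path.* Fix $w$. A literal $\bar z_j^{\,\sigma}$ is *justified* if $C_j$ contains

- a universal literal that is true under $w$, or
- an existential literal $l$ such that $\sigma(|l|)$ is $*$ or makes $l$ true.

A justified literal stays justified under completion and merging.

Walk from the empty line to an axiom. At a pivot in $Y$, choose the antecedent whose pivot literal is true under $w$, ignoring annotations. At a pivot $z_j$, choose the positive antecedent if the negative pivot literal is justified, and the negative antecedent otherwise. In every line visited, the literals on $Y$ are true under $w$ and no literal is justified. So the walk does not end at an axiom coming from a term $\{\bar z_j,l\}$.

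Reverse the walk to get a path $R_0,R_1,\dots$ from an axiom to the empty line. Each literal of $R_0$ has a descendant in each following line, obtained by completion or merging, until that descendant is used as a pivot literal. When this happens to a positive $z$-literal, the opposite pivot literal is justified. Recall also that two pivot annotations agree, with values in $\{0,1\}$, on their common domain.

Suppose that $R_0$ comes from a term (2). Then $w$ falsifies the universal literals of $C_j$. Moreover, the annotation of each descendant of $z_j$ is defined on every existential variable of $C_j$, and is $*$ or falsifying there. The opposite pivot literal then cannot be justified, a contradiction. Hence $R_0=Z$, with empty annotations.

The step from $R_t$ to $R_{t+1}$ completes the surviving literals of $R_t$ with some map $\sigma_t$, which is empty for merging. Put $D_0=\emptyset$ and $D_{t+1}=D_t\cup\operatorname{dom}\sigma_t$. We say that this step *assigns* a value to each $x\in D_{t+1}\setminus D_t$. The value is

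- $\sigma_t(x)$, if this is 0 or 1;
- the value satisfying $C_j$, if $\sigma_t(x)=*$, the pivot is $z_j$, and $x$ occurs in $C_j$;
- 0 otherwise.

Call $R_t$ *open* if it contains a positive $z$-literal whose annotation has domain $D_t$. The line $R_0$ is open and the empty line is not. Let $R_q$ be the first line that is not open. A *phase* is a maximal run in $R_0,\dots,R_{q-1}$ with the same value of $\lfloor|D_t|/b\rfloor$.

*The decomposition.* The *signature* of $w$ lists, for each phase, its first and last pairs $(R_t,D_t)$ and the step that leaves it. Such a pair is determined by a literal occurrence in the deduction. A step is determined by its conclusion and the choice of an antecedent. Hence there are at most $(2S^3+1)^{n/b+1}\le(2S)^{3(n/b+1)}$ signatures. Let $A$ be the set of assignments having a most frequent one.

Let $\nu$ consist of the literals made true by the steps that leave the phases. Let $V_i$ be the set of variables assigned inside phase $i$. These sets depend only on the signature, their variables are disjoint, and $|V_i|<b$. For $w\in A$, let $g_i(w)$ be the assignment to $V_i$ made on the path of $w$.

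We claim that for every clause $C_j$ with no literal in $\nu$, there is an $i$ such that

$$\text{for all } w\in A,\ \ C_j \text{ has a universal literal true under } w \text{ or a literal true under } g_i(w). \tag{4}$$

Suppose not. For each $i$, choose $w_i\in A$ violating (4). Splice the paths, taking phase $i$ and its leaving step from the path of $w_i$. Since the signatures are equal, this gives a path from $Z$ to the same final line, with the same final domain. The values assigned on it are those of $\nu,g_1(w_1),g_2(w_2),\dots$, and none of them satisfies $C_j$.

Follow the descendant of $z_j$ along the spliced path. Its annotation has the current domain $D_t$, and agrees with the assigned values wherever it is not $*$. The final line is not open, so the descendant is the pivot literal of some step. This step lies on the path of some $w_i$. Hence the opposite literal $\bar z_j^{\,\sigma}$ is justified with respect to $w_i$.

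No universal literal of $C_j$ is true under $w_i$. So there is an existential $l\in C_j$ such that $\sigma(|l|)$ is $*$ or makes $l$ true.

1. If $|l|\in D_t$, the two pivot annotations have the same value in $\{0,1\}$ at $|l|$. The value assigned to $|l|$ therefore makes $l$ true.
2. If $|l|\notin D_t$, this step assigns $|l|$, and does so with the value that makes $l$ true.

Both cases are contradictions, which proves the claim.

Put each clause with a literal in $\nu$ into $\Phi_1$, and each other clause into one $\Phi_i$ for which (4) holds. Then every $w\in A$ is covered. □

## 4. Lower Bounds for Random Formulas

In this section we first bound the value of the decompositions of a random QBF. We then derive the lower bounds, and finally determine their range for two quantifier blocks.

### 4.1 Decompositions of Random Formulas

The *incidence graph* of $\Phi$ joins each clause to its variables. For $V\subseteq X$, let $|C\cap V|$ be the number of variables of $V$ that occur in $C$.

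**Lemma 4** *Let $\varphi$ be a random QBF and let $0<\eta\le1$.*

1. *There is $\varepsilon>0$, depending only on $\eta,\alpha,k,\rho$, such that w.h.p. every $V\subseteq X$ with $|V|\le\varepsilon n$ satisfies*
$$\sum_{C\in\Phi}\max(0,|C\cap V|-1)\le(1+\eta)|V|. \tag{5}$$
2. *There is $\Delta$ such that w.h.p. at most $\eta n$ clauses contain a variable that occurs in more than $\Delta$ clauses.*
3. *For every fixed $B$, w.h.p. at most $\sqrt n$ clauses lie on a cycle of the incidence graph having at most $B$ clauses.*
4. *If $\alpha>2^k\ln2$, there is $\theta>0$ such that w.h.p. $\varphi$ is $\theta$-far.*

The proof is in the appendix. By (5), a small group of variables and its clauses form almost a forest, so they can be cut into pieces of bounded size. If the formula is $\theta$-far, linearly many pieces must rely on $w$ to satisfy one of their clauses.

**Lemma 5** *For every $\theta>0$ there are $\varepsilon,c>0$ such that w.h.p. a random QBF $\varphi$ has the following property. If $\varphi$ is $\theta$-far, then every decomposition of width at most $\varepsilon n$ that omits at most $\sqrt n$ clauses has value at most $2^{-cn}$.*

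**Proof.** Choose an integer $L\ge2(\alpha+5)/\theta$ and let $\eta=1/L$. Take $\varepsilon$ and $\Delta\ge1$ from Lemma 4, and let $B=\Delta L$. Assume that items 1–3 of that lemma hold and that $n$ is large. Consider a decomposition as in the statement.

*Cutting into pieces.* Discard the omitted clauses, and the clauses containing a variable that occurs in more than $\Delta$ clauses. This discards at most $2\eta n$ clauses. Let $G_i$ be the incidence graph between $V_i$ and the remaining clauses of $\Phi_i$.

A component of $G_i$ with at most $L$ variables has at most $B$ clauses, and we leave it as it is. This includes the isolated clauses. Consider a component whose variable set $V$ has more than $L$ elements. By (5), its cycle rank (edges minus vertices plus one) is

$$\sum_C(|C\cap V|-1)-|V|+1\le\eta|V|+1\le2\eta|V|,$$

where $C$ ranges over its clauses. Discarding a clause on a cycle lowers the cycle rank. The sets $V_i$ are disjoint, so we can turn all these components into forests by discarding at most $2\eta n$ more clauses.

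Root at a clause each resulting tree that contains one. While the tree containing the root has more than $L$ clauses, discard a deepest clause whose subtree has more than $L$ clauses. Each component cut off below it consists of a variable and at most $\Delta$ subtrees with at most $L$ clauses each. Every such operation removes more than $L$ clauses from the tree containing the root. So there are at most $m/L\le\eta(\alpha+1)n$ operations in all.

We have discarded at most $\eta(\alpha+5)n\le\theta n/2$ clauses. Call the nonempty clause sets of the remaining components *pieces*. Each piece has at most $B$ clauses, and two pieces of $\Phi_i$ share no variable of $V_i$.

*Many pieces are unsolvable.* A piece of $\Phi_i$ is *solvable* if $\nu$, together with some assignment to $V_i$, satisfies all its clauses. Different pieces use disjoint variables for this purpose. Hence one assignment to $X$ satisfies the existential parts in all the solvable pieces. Since $\varphi$ is $\theta$-far, the unsolvable pieces contain at least $\theta n/2$ clauses. So there are at least $\theta n/(2B)$ of them.

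*Each gives a constraint on $w$.* A literal in a piece of $\Phi_i$ is *outer* if its variable is not in $V_i$. If $w$ is covered, then it makes an outer literal of every unsolvable piece true.

Suppose that two clauses of a piece of $\Phi_i$ share a variable outside $V_i$. They are also connected inside the piece through $V_i$, so they lie on a cycle with at most $B$ clauses. This happens in at most $\sqrt n$ pieces. In any other piece the outer literals have distinct variables, and a uniform $w$ falsifies them all with probability at least $2^{-BK}$.

Each piece shares a variable with at most $BK\Delta$ pieces, itself included. We can therefore select greedily at least $\theta n/(3B^2K\Delta)$ of these other unsolvable pieces, no two sharing a variable. Their constraints are independent. Thus the value is at most

$$\left(1-2^{-BK}\right)^{\theta n/(3B^2K\Delta)}. \qquad\square$$

### 4.2 The Size of Deductions

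For false formulas we use the following consequence of the width method of Ben-Sasson and Wigderson (2001). Let a $k$-CNF on $n$ variables be such that every set of at most $r$ clauses is satisfiable, where $r\ge2$. Suppose that every set of between $r/2$ and $r$ clauses has at least $e\ge k$ variables occurring exactly once in it. Then every resolution refutation has length $\exp(\Omega((e-k)^2/n))$.

**Theorem 1** *Let $\varphi$ be a random QBF with $k\ge3$. Assume that $\alpha>2^k\ln2$ or, more generally, that $\varphi$ is w.h.p. $\theta$-far for some fixed $\theta>0$. Then there is $c>0$ such that w.h.p. each of the following has size at least $2^{cn}$:*

1. *every LQU$^+$ or IRM deduction of the empty clause from $\varphi$;*
2. *every deduction of the empty term from $\varphi$ by model generation and LQU$^+$;*
3. *every LQU$^+$ deduction of the empty term from $\varphi^D$;*
4. *every IRM or LD deduction of the empty term from $\varphi^D$ or $\varphi^T$.*

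**Proof.** By item 4 of Lemma 4, the first assumption implies the second. Take $\varepsilon$ and a constant $c'$ from Lemma 5, and let $b=\lfloor\varepsilon n\rfloor$. For large $n$ we have $n/b\le2/\varepsilon\le\sqrt n$.

Consider a deduction of size $S$ as in item 2 or 3, or an IRM deduction as in item 4. Lemmas 1, 2 and 3, each combined with Lemma 5, give

$$(2S)^{-3(2/\varepsilon+1)}\le2^{-c'n}.$$

Hence $S=2^{\Omega(n)}$. The bound for LD follows from its simulation by IRM.

For item 1, erase all universal literals and annotations from the deduction. Each derived line then contains an antecedent or an ordinary resolvent of its antecedents. Eliminating weakenings gives a resolution refutation of the existential parts, of no greater length.

Apply item 1 of Lemma 4 with $\eta=1/7$, obtaining $\varepsilon_0$. Consider $t\le\varepsilon_0n/k$ existential parts, with variable set $V$. By (5), $|V|\ge7(k-1)t/8$. So the number of variables occurring exactly once in them is at least

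$$2|V|-kt\ge(3k-7)t/4\ge t/2. \tag{6}$$

Repeatedly removing a clause with such a variable shows that every such set is satisfiable. The width bound applies with $r=\lfloor\varepsilon_0n/k\rfloor$ and $e=r/4$, and gives length $2^{\Omega(n)}$. □

The procedures *Q-DLL-BJ* and *Q-DLL-LN* of Giunchiglia et al. (2006, Theorems 11 and 12) carry out a deduction of type 1 or 2 before they stop. Under the assumptions of Theorem 1, they therefore take exponential time w.h.p., for every branching heuristic, every choice of initial goods, and every learning policy.

### 4.3 Formulas with Two Quantifier Blocks

Let $\alpha_k$ be the $k$-SAT threshold, that is, the supremum of the densities at which a random $k$-CNF is w.h.p. satisfiable. We use two results about the minimum number of falsified clauses in a random $k$-CNF of density $\alpha$, for $k\ge3$.

- Divided by $n$, this minimum converges in probability to a constant $e_k(\alpha)$ (Bayati, Gamarnik, & Tetali, 2013).
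- If its expectation is $o(n)$, then a random $k$-CNF of any smaller fixed density is w.h.p. satisfiable (Panchenko, 2026, Proposition 5.1).

Both statements carry over from clauses that may repeat a variable to clauses that may not. Indeed, with probability bounded away from zero, no repetition occurs.

**Theorem 2** *Let $\varphi$ be a random QBF with prefix $\forall Y\exists X$ and $k\ge3$.*

1. *If $\alpha<\alpha_k$, then w.h.p. one model generation and one reduction derive the empty term.*
2. *If $\alpha>\alpha_k$, then w.h.p. all the lower bounds of Theorem 1 hold.*

**Proof.** The existential parts form a random $k$-CNF of density $\alpha$. In the first case $\varphi$ is w.h.p. trivially true. A satisfying assignment of the existential parts can be generated as a term, and it reduces to the empty term.

In the second case $e_k(\alpha)>0$. Otherwise the expected minimum would be $o(n)$, and random formulas of density strictly between $\alpha_k$ and $\alpha$ would be w.h.p. satisfiable. Hence $\varphi$ is w.h.p. $\theta$-far with $\theta=e_k(\alpha)/2$, and Theorem 1 applies. □

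These theorems do not require knowing the value of $\varphi$. The next one shows that true formulas occur at every density in the hard range, once the clauses have enough universal literals.

**Theorem 3** *For all $k\ge3$, $\alpha$ and $\rho$ there is $a_0$ such that, for every fixed $a\ge a_0$, a random QBF with prefix $\forall Y\exists X$ is w.h.p. true.*

**Proof.** By (6), w.h.p. any $\delta n$ or fewer existential parts are simultaneously satisfiable, where $\delta=\varepsilon_0/k$ does not depend on $a$. The probability that some assignment to $Y$ falsifies the universal literals of more than $\delta n$ clauses is at most $2^{|Y|}2^m2^{-a\delta n}$. This tends to zero when $a\delta>1/\rho+\alpha$. □

## 5. Conclusions and Related Work

For random $\forall\exists$ formulas with $k\ge3$, the number of goods needed to prove truth jumps from one to $2^{\Omega(n)}$ at the $k$-SAT threshold. Conversion to DNF, merging and expansion do not remove the jump in the calculi of Theorem 1. The constant in our exponent is very small, and we have not tried to optimize it. We leave open LQU$^+$ on the two-sided conversion. We also leave open Merge Resolution (Beyersdorff, Blinkhorn, & Mahajan, 2021), where a merged variable can be reused on both sides of a resolution on $z_j$.

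The closest earlier result is that of Beyersdorff, Blinkhorn, and Hinde (2019). They proved exponential lower bounds for random QBFs in QU-resolution and in the QBF versions of cutting planes and polynomial calculus. Their formulas are disjunctions of many independent random components, arranged in the pattern of the negation of (3). Their method counts the responses of a winning strategy. As (3) shows, that count gives no lower bound once merging is available. Our formulas come directly from the Chen–Interian model, and decompositions take the place of the count.

Earlier lower bounds specific to QBF calculi with merging concern specially constructed formulas (Balabanov et al., 2014; Beyersdorff, Chew, & Janota, 2019; Mahajan & Sood, 2022). Peitl, Slivovsky, and Szeider (2019) related fragments of long-distance resolution to branching programs. Lemmas 2 and 3 place no restriction on the shape of the deduction, but they rely on the form of the conversion to DNF.

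Several ingredients come from other work. The covering argument in Lemma 1 is that of Janota, Grigore, and Marques-Silva (2013), and the weakness of model generation was studied further by Janota and Marques-Silva (2017). Cutting computation paths and grouping inputs by the cut points is a classical technique for branching programs (Borodin, Razborov, & Smolensky, 1993). The fragmentation of small sets in Lemma 5 follows an idea used for sparse random graphs by Janson and Thomason (2008). Item 1 of Theorem 1 is essentially the propositional bound of Chvátal and Szemerédi (1988); our contribution concerns true formulas.

## Appendix A. Proof of Lemma 4

Reveal the variables in the $Km$ literal positions one at a time. For large $n$, a position receives any given variable with conditional probability at most $p=2/(\rho n)$. Note that $mp=O(1)$.

1. Fix $V$ of size $v\ge1$ with $pv\le1$, and let $f=\lfloor(1+\eta)v\rfloor+1$. If (5) fails, then for some $t$ there are $t$ clauses, and $t+f$ existential positions in them, such that all these positions hold variables of $V$. The probability of this is at most
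$$\sum_t\binom mt2^{kt}(pv)^{t+f}\le(pv)^{(1+\eta)v}\exp(2^kmpv).$$
There are at most $(\mathrm en/v)^v$ choices of $V$. So the probability of a failure at size $v$ is at most $(c_0(v/n)^\eta)^v$, where $c_0$ depends only on $\alpha,k,\rho$. Choose $\varepsilon\le\rho/2$ with $c_0\varepsilon^\eta\le1/2$. For $v\le\varepsilon n$ these terms are at most $2^{-v}$, and for each fixed $v$ they tend to zero. Hence their sum tends to zero.

2. At most $Km/\Delta$ variables occur in more than $\Delta$ clauses. A clause meets a fixed set of that size with probability at most $q=K^2mp/\Delta$. The probability that some such set meets more than $\eta n$ clauses is at most $2^{|X|+|Y|}2^mq^{\eta n}$. This tends to zero if $\Delta$ is a large enough constant.

3. A cycle through $t\ge2$ clauses is specified by the sequence of its clauses and two positions in each. It requires $t$ disjoint pairs of positions to hold equal variables. So the expected number of these cycles is at most $(mK^2p)^t=O(1)$. Sum over $t\le B$ and apply Markov's inequality.

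4. A fixed assignment falsifies a binomial number $N$ of existential parts, with parameters $m$ and $2^{-k}$. For $0<\theta<1$,
$$\Pr[N\le\theta n]\le\theta^{-\theta n}\,\mathbb E[\theta^N]\le\theta^{-\theta n}\exp\left(-(1-\theta)\alpha2^{-k}n\right).$$
If $\alpha2^{-k}>\ln2$ and $\theta$ is small, this is $o(2^{-n})$. A union bound over the assignments completes the proof. □

## References

Balabanov, V., & Jiang, J.-H. R. (2012). Unified QBF certification and its applications. *Formal Methods in System Design, 41*(1).

Balabanov, V., Widl, M., & Jiang, J.-H. R. (2014). QBF resolution systems and their proof complexities. In *Proc. SAT*.

Bayati, M., Gamarnik, D., & Tetali, P. (2013). Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. *Annals of Probability, 41*(6).

Ben-Sasson, E., & Wigderson, A. (2001). Short proofs are narrow—resolution made simple. *Journal of the ACM, 48*(2).

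Beyersdorff, O., Blinkhorn, J., & Hinde, L. (2019). Size, cost, and capacity: A semantic technique for hard random QBFs. *Logical Methods in Computer Science, 15*(1).

Beyersdorff, O., Blinkhorn, J., & Mahajan, M. (2021). Building strategies into QBF proofs. *Journal of Automated Reasoning, 65*.

Beyersdorff, O., Chew, L., & Janota, M. (2019). New resolution-based QBF calculi and their proof complexity. *ACM Transactions on Computation Theory, 11*(4).

Borodin, A., Razborov, A., & Smolensky, R. (1993). On lower bounds for read-$k$-times branching programs. *Computational Complexity, 3*.

Cadoli, M., Giovanardi, A., & Schaerf, M. (1998). An algorithm to evaluate quantified Boolean formulae. In *Proc. AAAI*.

Chen, H., & Interian, Y. (2005). A model for generating random quantified Boolean formulas. In *Proc. IJCAI*.

Chvátal, V., & Szemerédi, E. (1988). Many hard examples for resolution. *Journal of the ACM, 35*(4).

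Giunchiglia, E., Narizzano, M., & Tacchella, A. (2006). Clause/term resolution and learning in the evaluation of quantified Boolean formulas. *Journal of Artificial Intelligence Research, 26*. arXiv:1111.0860.

Janota, M., Grigore, R., & Marques-Silva, J. (2013). On QBF proofs and preprocessing. In *Proc. LPAR*.

Janota, M., & Marques-Silva, J. (2017). An Achilles' heel of term-resolution. In *Proc. EPIA*.

Janson, S., & Thomason, A. (2008). Dismantling sparse random graphs. *Combinatorics, Probability and Computing, 17*(2).

Mahajan, M., & Sood, G. (2022). QBF Merge Resolution is powerful but unnatural. In *Proc. SAT*.

Panchenko, D. (2026). The satisfiability threshold for random $K$-SAT and the zero-temperature Mézard–Parisi formula. arXiv:2611.35973.

Peitl, T., Slivovsky, F., & Szeider, S. (2019). Proof complexity of fragments of long-distance Q-resolution. In *Proc. SAT*.

Zhang, L. (2006). Solving QBF by combining conjunctive and disjunctive normal forms. In *Proc. AAAI*.

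Zhang, L., & Malik, S. (2002). Conflict driven learning in a quantified Boolean satisfiability solver. In *Proc. ICCAD*.
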